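# Hard-Routed Mixture-of-Experts Layers Need Not Have a Scaling Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter (HP) transfer presumes that training converges to a limit as a model grows. Jiang, Bordelon, Pehlevan and Hanin proposed a parameterization for top-$K$ Mixture-of-Experts (MoE) layers in which the initial router logits vanish with width and the expert biases start at zero. We prove that this parameterization need not have a limit. For gradient descent and for Adam with small steps, we find an open set of sign-symmetric four-point tasks on which an MoE layer, trained for a fixed time, alternates forever between a perfect classifier and a constant one. The alternation is periodic in the logarithm of the width. It occurs when width, expert count and expert size grow proportionally, and with exactly balanced loads. As a result, the ranking of two learning rates, or of two initialization scales, reverses infinitely often. We also show that after a single step the optimal learning rate depends on the ratio of expert size to width.

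## 1 Introduction

Large networks are tuned on small proxies. The theoretical case for this practice has two steps. One first chooses scaling exponents so that every feature update has order one, as in the maximal update parameterization ($\mu$P) [1]. One then argues that training converges to a size-independent limit, so that all large enough models prefer the same HPs.

Jiang et al. [2] carry out this program for MoE layers. Their recipe draws router weights with standard deviation $N^{-\gamma}$ at width $N$, and sets the load-balancing biases to zero. They allow any $\gamma\ge1/2$ and use $\gamma=1$ in experiments. They support the recipe with a dynamical mean-field theory (DMFT) for gradient flow, which predicts one limit for a large family of joint scalings.

That calculation, however, starts from a zero router and *random* biases. The recipe starts from a small random router and *zero* biases. We show that the difference is essential. Our contributions are as follows.

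**No scaling limit.** Under the recipe, the predictor at a fixed training time can oscillate with $\log N$ at an amplitude that does not decay (Theorem 1). This holds on an open set of sign-symmetric tasks, for nonlinear experts, and for the logistic, square and hinge losses.

**Failure of HP transfer.** On these tasks no proxy is large enough. An HP that wins at one width loses at arbitrarily large widths (Corollary 3).

**The router exponent matters.** Theorem 1 covers $1/2<\gamma<3/2$ when expert size is proportional to width, and every $\gamma>1/2$ when experts are wide enough. At $\gamma=1/2$ this leading-order oscillation is absent (Proposition 2).

**Expert size matters.** Bounding the number of steps does not restore universality. At $\gamma=1$, the one-step limit depends on the FFN ratio (Proposition 4).

These are counterexamples to a general principle. They do not contradict the experiments in [2], or its equations for random biases.

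## 2 Related background

**Mixture of Experts.** We use top-$K$ routing [3] with auxiliary-loss-free balancing [4]. Małaśnicki et al. [5] derive a width parameterization with $\gamma=1$ at fixed expert count, and observe that learning rates fail to transfer across granularity.

**HP transfer and DMFT.** Rigorous limits are known for dense networks trained for a bounded number of steps. They cover width scaling [1], adaptive optimizers [6], and joint width–depth scaling [7, 8, 9]. The MoE limit in [9] is stated at a formal level.

**Closest work.** Vankadara et al. [10] observe that when all router scores converge to one value, top-$K$ selection is decided by finite-width fluctuations that DMFT does not capture. They use $\gamma=1/2$ when the expert count grows. They also report empirical failures of $\mu$P, which they attribute to vanishing terms in the expert average. We determine what the fluctuations go on to do in a family of examples. We know of no earlier proof that training a maximal-update MoE can fail to converge with width.

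**Cycles in discontinuous dynamics.** Switching times in geometric progression appear in Fuller's relay problem [11] and in Shapley's example for fictitious play [12]. Drivas and Mailybaev [13] show that a cycle at a non-Lipschitz point can make a vanishing regularization select different solutions along different subsequences. Our mechanism is of this kind, with width as the regularization. We also borrow the comparison principle for order-preserving homogeneous maps [14]. The new difficulty is to control polynomially many experts, coupled by a hard ranking, over an unbounded number of cycles.

## 3 Scaling recipe and mechanism

### 3.1 Model setup

There are $E$ experts with $N_e$ neurons each, and $K=E/2$ of them are active per input. Write $\langle u,v\rangle=u^\top v/N$. We use $\{\cdot\}$ for the average over the neurons of one expert and $[\cdot]$ for the average over experts. Suppressing the neuron index, a network with one residual MoE layer computes

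$$
f(x)=\langle w,h\rangle+\frac1K\sum_{k\in\mathcal A(h)}\sigma(\langle r_k,h\rangle)\,\big\{\langle v_k,w\rangle\,\phi(\langle u_k,h\rangle)\big\},\qquad h=Wx .
$$

Here $\sigma$ is the sigmoid, and $\mathcal A(h)$ contains the $K$ experts with the largest scores $\sigma(\langle r_k,h\rangle)+b_k$. The activation $\phi$ is odd and $C^2$, with bounded first and second derivatives and $\phi'(0)\neq0$. An example is $\tanh$.

All initial weights are independent centered Gaussians. The entries of $W,w$ have variance $1$, those of $u,v$ have variance $N$, and those of $r$ have variance $c_r^2N^{2-2\gamma}$. The biases start at zero. This is Table 1 of [2] in the variables $u=NW_{\rm up}$, $v=N_eW_{\rm down}$, $r=NW_{\rm router}$. The initial logits have size

$$\varepsilon=c_rN^{1/2-\gamma}.$$

**Training.** The embeddings $W,w$ are frozen, as in the main theorem of [8]. We minimize the average of $\ell(yf(x))$ with full batches, where $\ell$ is $C^2$ near $0$ and $\ell'(0)<0$. No gradient passes through $\mathcal A$.

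Let $G$ be the negative gradient, multiplied by $KNN_e$ for $u,v$ and by $KN$ for $r$. Each step adds $\Delta\cdot\Psi(G)$ to the weights, where, entrywise,

$$
\Psi(G)=\frac{\operatorname{avg}_{\beta_1}(G)}{1+\epsilon_A^{-1}\sqrt{\operatorname{avg}_{\beta_2}(G^2)}} .
$$

Here $\operatorname{avg}_\beta$ is the bias-corrected exponential moving average, with $\beta_1,\beta_2\in[0,1)$.

For fixed $\epsilon_A<\infty$ this is Adam, with its epsilon scaled like the gradient as in [10]. For $\epsilon_A=\infty$ and $\beta_1=0$ it is gradient descent. On a constant history, $\Psi$ equals $\psi(G)=G/(1+|G|/\epsilon_A)$.

Step $n$ takes place at time $t=n\Delta$. Each bias moves against its expert's excess load, at any rate.

### 3.2 Tasks and joint scaling

A *task* is a triple $(x_1,x_2,\mu)$ with $x_1,x_2\in\mathbb R^2$ and $\mu>0$. The inputs $\pm x_1$ have label $y_1=+1$ and mass $1/(2+2\mu)$ each. The inputs $\pm x_2$ have label $y_2=-1$ and mass $\mu/(2+2\mu)$ each.

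With zero biases, $x_i$ and $-x_i$ rank the experts in opposite orders. We break any ties in opposite orders too. Each expert then serves exactly one of the two inputs, which we write as $s_ix_i$. We call $s\in\{\pm1\}^2$ its *pattern*. All loads equal $1/2$, so the biases stay at zero throughout training.

For a fixed $q>0$, we consider scalings with

$$
N^q\le E\le N^{1/q},\qquad N_e^{-1/2}+\Delta\le N^{-q}\sqrt\varepsilon. \tag{1}
$$

At $\gamma=1$ this includes $E\asymp N_e\asymp N$ with any step size $\Delta\le N^{-0.3}$. The step may be arbitrarily small, as in the gradient flow of [2].

### 3.3 Why a vanishing router is not a zero router

This subsection is informal. Let $p\in\mathbb R^2$ and $A\in\mathbb R^2$ be one expert's logits and outputs on $x_1,x_2$. Early in training, up to positive constants,

$$
\dot A= Ms,\qquad \dot p= MA,\qquad s=\operatorname{sign}(p),
$$

where $M=HY$, $H$ is the Gram matrix of the inputs, and $Y=\operatorname{diag}(1,-\mu)$.

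The resulting equation $\ddot p=M^2\operatorname{sign}(p)$ has no intrinsic scale. An initial logit of size $\varepsilon$ only sets the unit of time to $\sqrt\varepsilon$. Taking $N\to\infty$ at fixed training time therefore runs this equation forever. If no pattern is stable, the routing keeps cycling, and the width decides where in the cycle training stops.

Our tasks are small multiples of tasks near

$$
H=\begin{pmatrix}4&1\\1&3/8\end{pmatrix},\quad \mu=8,\quad M=\begin{pmatrix}4&-8\\1&-3\end{pmatrix},\quad M^2=\begin{pmatrix}8&-8\\1&1\end{pmatrix}. \tag{2}
$$

At this point every pattern is marginally stable. Nearby, every pattern is slightly unstable, and $p$ spirals outward through the four quadrants.

## 4 Training dynamics at large width

Let $\varrho=\frac2\pi\arcsin\sqrt{2/3}\approx0.608$.

**Theorem 1.** *Fix $\gamma>1/2$, $q>0$, $\phi$, $\ell$ and the optimizer. There is a nonempty open set of tasks, each with constants $\Lambda>1$ and $\nu,t_\circ,T_0>0$, for which the following holds. Fix $0<T\le T_0$ and $c_r>0$, and define the phase*

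$$
\Theta_N=\log_\Lambda\frac{T}{t_\circ\sqrt{\varepsilon}}=\frac{2\gamma-1}{4}\log_\Lambda N+\text{const}.
$$

*Let $N\to\infty$ under (1), along widths for which $\Theta_N$ is within $1/4$ of an integer $j=j_N$. Then, with probability tending to one, after $\lfloor T/\Delta\rfloor$ steps*

$$
\Big|\frac{f(\pm x_1)}{\nu T}-\big(4-8(-1)^j\varrho\big)\Big|\le\frac1{10},\qquad
\Big|\frac{f(\pm x_2)}{\nu T}-\big((-1)^j\varrho-3\big)\Big|\le\frac1{10}.
$$

For odd $j$ the two target values are about $8.87$ and $-3.61$, so every input is classified correctly. For even $j$ they are about $-0.87$ and $-2.39$, so every input is labeled $-1$. The constants do not depend on $N$, so the oscillation never dies out.

The proof is in Appendices A–D. The next result shows that $\gamma>1/2$ is needed for an oscillation of order $T$.

**Proposition 2.** *Let $\gamma=1/2$, assume (1), and let $x_1,x_2$ be linearly independent. There are deterministic numbers $\dot f(\pm x_i)$ and $C_*$, independent of $N$, such that for each small fixed $T$*

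$$|f(\pm x_i)-T\dot f(\pm x_i)|\le C_*T^2$$

*with probability tending to one.*

## 5 Consequences for HP transfer

**Corollary 3.** *On the tasks of Theorem 1, the following hold with probability tending to one along suitable sequences of widths.*

1. *The training loss at time $T$ falls at least $3/2$ times as far in odd phases as in even phases. Neither it nor $f$ converges in distribution.*
2. *Train for $\lfloor1/\Delta\rfloor$ steps of size $\eta\Delta$, with $\eta\in\{T_0,T_0/\Lambda\}$. On infinitely many widths the first learning rate gives a perfect classifier and the second a constant one. On infinitely many others the reverse holds.*
3. *The router initialization multipliers $c_r$ and $\Lambda^2c_r$ swap rank infinitely often, in both training error and training loss.*

*Proof.* The phase $\Theta_N$ diverges with increments tending to zero, so both parities occur infinitely often. The loss decrease is a fixed multiple of the average of $f(\pm x_1)-\mu f(\pm x_2)$, up to $O(T^2)+o(1)$. At $\mu=8$, this average lies within $0.9\nu T$ of $(28-16(-1)^j\varrho)\nu T$. The two values are about $18.3\nu T$ and $37.7\nu T$. This gives part 1, with $\mu$ near $8$ and $T_0$ small. Dividing $T$ by $\Lambda$, or multiplying $c_r$ by $\Lambda^2$, lowers the phase by one. This gives parts 2 and 3. ∎

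Theorem 1 uses a growing number of steps. A single step already violates the predicted independence of the FFN ratio $\alpha=N_e/N$.

**Proposition 4.** *Let $\gamma=c_r=1$, $\phi(z)=z$ and $\ell(z)=(1-z)^2/2$. Train on $\pm x$, with $|x|=1$ and both labels $+1$. Take one step, of size $\eta$ for the experts and $\eta_r>0$ for the router. If $N,E\to\infty$ with $E$ at most polynomial in $N$ and $N_e/N\to\alpha\in(0,\infty)$, then in probability*

$$
f(\pm x)\to\frac{k_\psi\,\eta}{\pi}\arctan\frac{8\sqrt\alpha}{\eta_r},\qquad k_\psi=2\,\mathbb E\big[g_1g_2\,\psi(g_1g_2/4)\big]>0,
$$

*where $g_1,g_2$ are independent standard Gaussians.*

The optimal $\eta$ in this limit is $\pi/\big(k_\psi\arctan(8\sqrt\alpha/\eta_r)\big)$. It grows like $\alpha^{-1/2}$ for fine-grained experts.

## 6 Conclusions and future directions

For hard-routed layers, maximal updates and balanced loads imply neither a scaling limit nor HP transfer. A router initialization that disappears from every DMFT order parameter can still decide what is learned. Several questions remain.

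1. Our examples use one layer, frozen embeddings, sparsity $1/2$, odd activations and small sign-symmetric inputs. The horizon $T_0$ is independent of width but short. We do not know how common cycling is on natural data.
2. The proof takes $\Lambda$ very large, so it makes no prediction about oscillations at practical widths.
3. We do not cover Adam with a negligible epsilon, which the experiments of [2] use.
4. Proposition 2 is a leading-order statement. It remains open whether order-one initial scores always give a limit in continuous time.

## A From the network to a switching system

**Notation.** The constants in $c,C,O(\cdot),\asymp$ depend at most on $\phi,\ell$ and the optimizer. Those in $C_*$ and $O_*$ may also depend on the task. A subscript such as $c_a$ marks any other dependence.

We choose, in this order, a small $\lambda$, large $C_1$ and $B$, a small $a$, a small input scale $\varsigma$, and a small $T_0$. Then we let $N\to\infty$. Put

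$$\vartheta=N^{-\min(q,\,1,\,\gamma-1/2)/4},\qquad m=\lceil\log^2N\rceil .$$

### A.1 The tasks

For an odd map $J:\{\pm1\}^2\to\mathbb R^2$, define

$$
\mathsf n_1=J_1(1,-1),\quad \mathsf n_2=J_2(1,1),\quad a_1=-J_1(1,1)/\mathsf n_1,\quad a_2=J_2(1,-1)/\mathsf n_2. \tag{3}
$$

First take $J(s)=M^2s$. At (2) we have $\mathsf n=(16,2)$ and $a_1=a_2=0$.

The matrices $M=\begin{pmatrix}4&-y\\z&-3\end{pmatrix}$ with $(y,z)$ near $(8,1)$ all arise from tasks. They give

$$\mathsf n_1a_1=y+yz-16,\qquad \mathsf n_2a_2=z+yz-9.$$

This map has Jacobian determinant $10$ at $(8,1)$. Hence, for small $a$, there is a nonempty open set of tasks within $O(a)$ of (2) with $a_1,a_2\in(1.2a,1.8a)$.

We multiply their inputs by $\varsigma$. The result is the open set in Theorem 1. From now on, $H$ and $M$ refer to the unscaled inputs.

### A.2 Early training

Let $h_i=Wx_i$ and $g=|\ell'(0)|/(2+2\mu)$. For one expert, write $\chi_i=\langle u,h_i\rangle$ and $\zeta=\langle v,w\rangle$ for each neuron. Let $A_i=\{\zeta\phi(\chi_i)\}$ and $p_i=\langle r,h_i\rangle$. Since $\phi$ is odd,

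$$
f(\pm x_i)=\pm\langle w,h_i\rangle+2\big[\mathbf 1_{s_i=\pm1}\,\sigma(s_ip_i)\,s_iA_i\big]. \tag{4}
$$

With $F_i=gY_{ii}\,\ell'(y_if(s_ix_i))/\ell'(0)$, the gradients are

$$
\begin{aligned}
G^v&=\sum_iF_i\,\sigma(s_ip_i)\,s_i\,\phi(\chi_i)\,w,\\
G^u&=\sum_iF_i\,\sigma(s_ip_i)\,s_i\,\zeta\phi'(\chi_i)\,h_i,\\
G^r&=\sum_iF_i\,\sigma'(p_i)\,A_i\,h_i .
\end{aligned}\tag{5}
$$

Put $\nu_0=g\phi'(0)^2\varsigma^2$ and $\tilde s=\operatorname{avg}_{\beta_1}(s)$.

**Lemma 5.** *There is a deterministic odd map $D^\infty(s)=\nu_0(Ms+O(\varsigma))$ with the following property. With probability tending to one, each expert has a function $D(t)\in\mathbb R^2$, constant on each step and determined by its patterns so far, such that for $t\le T_0$:*

*(a) $D=\nu_0(M\tilde s+O(\varsigma))$.*

*(b) $D=D^\infty(s)$ if $s$ has not changed during the last $m$ steps.*

*(c) At every step,*

$$
\begin{aligned}
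A(t)&=\int_0^tD+O_*(t^2+\vartheta t+\vartheta\sqrt\varepsilon),\\
p(t)&=p(0)+\frac{g\varsigma^2}{4}M\int_0^t\!\!\int_0^{t'}D+O_*(t^3+\vartheta t^2+\vartheta\sqrt\varepsilon\,t).
\end{aligned}
$$

*Proof.* **Initialization.** Given $W,w$, the initial vectors $(\chi^0,\zeta^0)$ are i.i.d. centered Gaussians over neurons, and $\zeta^0$ is independent of $\chi^0$. Their covariance is within $N^{-1/2+o(1)}$ of its nondegenerate limit.

Apply the Marcinkiewicz–Zygmund inequality with a high moment, and a union bound over the polynomially many experts. With probability tending to one, every expert satisfies:

- Each of finitely many averages over neurons and coordinates is within $\vartheta$ of its limit. This applies to all functions with polynomially growing Lipschitz constants used below.
- $|A(0)|\le\vartheta\sqrt\varepsilon$ and $|p(0)|\le\vartheta$.

Define $\Gamma=1+|\zeta^0|+|\chi^0|/\varsigma$ for each neuron, and $\Omega=1+|w|+(|h_1|+|h_2|)/\varsigma$ entrywise. Their empirical moments of any fixed order are at most $C$.

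**Optimizer.** For histories $G,G'$ bounded by $S$, the definition of $\Psi$ gives

$$
|\Psi(G)|\le S,\qquad|\Psi(G)-\operatorname{avg}_{\beta_1}G|\le CS^2,\qquad|\Psi(G)-\Psi(G')|\le C(1+S)\max|G-G'|. \tag{6}
$$

Changing entries more than $m$ steps old changes $\Psi$ by at most $CS(1+S)\max(\beta_1,\beta_2)^{m/2}$.

**A priori bounds.** While $|f|$ is small, the $F_i$ are bounded. Equations (5), (6) and Gronwall's inequality then give

$$|\chi-\chi^0|+|\zeta-\zeta^0|\le C_*t\Gamma.$$

Hence $|A-A(0)|\le C_*t$ and $|f|+|p|\le C_*(t+\vartheta)$. So $|f|$ does remain small up to time $T_0$.

**Experts.** Let $\bar G^u,\bar G^v$ be the gradients in (5) with $F_i\sigma(s_ip_i)$ replaced by $gY_{ii}/2$, and with $\chi,\zeta$ replaced by their initial values. They differ from $G^u,G^v$ by $O_*((t+\vartheta)\Gamma^2\Omega)$. Define

$$
\hat D_i=\big\{\phi(\chi_i^0)\langle\Psi(\bar G^v),w\rangle+\zeta^0\phi'(\chi_i^0)\langle\Psi(\bar G^u),h_i\rangle\big\}.
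$$

By (6) and Taylor's formula, one step changes $A$ by $\Delta(\hat D+O_*(t+\vartheta))$.

The entries of $\bar G$ are $O(\varsigma\Gamma\Omega)$. Linearizing $\Psi$ and $\phi$ therefore changes $\hat D$ by $O(\varsigma^3)$. After linearization, each of its two terms equals $\nu_0M\tilde s/2+o(1)$. Thus $\hat D$ satisfies (a).

Let $D^\infty(s)$ be the limit of $\hat D$ for the constant history $s$. It is odd because $\psi$ is odd. Set $D=D^\infty(s)$ when $s$ has not changed during the last $m$ steps, and $D=\hat D$ otherwise. Then $D-\hat D=O_*(\vartheta)$. This proves (a), (b) and the formula for $A$.

**Router.** We have $|A|\le C_*(t+\vartheta\sqrt\varepsilon)$ and $\operatorname{avg}_{\beta_1}(A)=A+O_*(\Delta)$. By (5) and (6), one step changes $p$ by

$$\Delta\Big(\tfrac14g\varsigma^2MA+O_*(t^2+\vartheta t+\vartheta\sqrt\varepsilon)\Big).$$

Summing over steps completes (c). ∎

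### A.3 Rescaling

From now on, $\mathsf n_i$ and $a_i$ are defined by (3) with

$$J(s)=MD^\infty(s)/\nu_0=M^2s+O(\varsigma).$$

For $\varsigma$ small compared with $a$, we have $a_1,a_2\in[a,2a]$. Put

$$
t_\circ=\sqrt{4/(g\nu_0\varsigma)},\qquad t_N=t_\circ\sqrt\varepsilon,\qquad\tau=t/t_N,\qquad Q_i=\frac{p_i}{\mathsf n_i\varsigma\varepsilon}.
$$

Given $W$, the initial values $\xi=Q(0)$ are i.i.d. centered Gaussians over experts. Their covariance is close to a fixed nondegenerate matrix with correlation $\sqrt{2/3}$.

Let $P(\tau)$ start at rest at $\xi$, with $\ddot P_i=(MD)_i/(\nu_0\mathsf n_i)$. Lemma 5(c) becomes

$$
|Q-P|\le C_*t\,\tau^2+O_*\big(\vartheta\tau^2+\vartheta\tau\big). \tag{7}
$$

Only the last term has a constant that depends on $c_r$. The experts with $s_i=1$ are the $K$ with the largest $Q_i$.

## B A single expert

The *ideal path* $\bar P$ starts at rest at $\xi$. In the quadrant with signs $o$, its acceleration is $(J_i(o)/\mathsf n_i)_{i=1,2}$. Explicitly:

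- If $o_1=o_2$, coordinate 1 is *soft* and coordinate 2 is *firm*. Otherwise the roles are exchanged.
- A soft coordinate $i$ accelerates toward zero at rate $a_i$.
- A firm coordinate accelerates away from zero at rate $1$.

So the soft coordinate eventually crosses zero, and then the roles swap. Let $\tau_1<\tau_2<\cdots$ be the crossing times, and let $\tau_0=0$. Let $d_i(\tau)$ be the distance from $\tau$ to the set consisting of $0$ and the zeros of $\bar P_i$. The ideal path is odd in $\xi$, and satisfies $\bar P(r\tau;r^2\xi)=r^2\bar P(\tau;\xi)$.

**Lemma 6.** *For small $a$ and $\xi_1\xi_2\ne0$:*

*(a) $\tau_{j+1}\ge\tau_j/(2a)$.*

*(b) $|\bar P_i(\tau)|\ge c\,a\,\tau\,d_i(\tau)$.*

*(c) There is $\Lambda\asymp1/a$, independent of $\xi$, with $\tau_j\asymp\tau_2\Lambda^{j-2}$ for all $j\ge2$.*

*Proof.* Just after crossing $j\ge1$, let $X_j$ and $V_j$ be the outward position and velocity of the new soft coordinate. Let $Z_j$ be the speed of the coordinate that has just crossed. Write $L_j=\tau_j-\tau_{j-1}$, and let $a'\in[a,2a]$ be the current soft rate. Then

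$$
\begin{aligned}
Z_{j+1}&=\sqrt{V_j^2+2a'X_j},& L_{j+1}&=(V_j+Z_{j+1})/a',\\
V_{j+1}&=Z_j+L_{j+1},& X_{j+1}&=Z_jL_{j+1}+L_{j+1}^2/2 .
\end{aligned}\tag{8}
$$

Initially $V_1=\tau_1$, $X_1\ge\tau_1^2/2$ and $Z_1\in[a\tau_1,2a\tau_1]$.

(a) By induction, $\tau_j/2\le L_j\le V_j\le\tau_j$ and $L_{j+1}\ge2V_j/a'\ge\tau_j/(2a)$. The same relations give $X_j\ge\tau_j^2/8$ and $a\tau_j/4\le Z_j\le2a\tau_j$.

(b) Let $\tau\in[\tau_j,\tau_{j+1}]$, and set $Z_0=0$. The firm coordinate has size at least

$$Z_j(\tau-\tau_j)+(\tau-\tau_j)^2/2\ge a\tau(\tau-\tau_j)/4.$$

The soft coordinate has size $\frac{a'}2(\tau_{j+1}-\tau)(\tau-\tau')$, where $\tau'$ is the other root of its parabola. For $j=0$, this root is $-\tau_1$. For $j\ge1$,

$$\tau_j-\tau'=\frac{2X_j}{Z_{j+1}+V_j}\ge c\sqrt{X_j}\ge c\tau_j.$$

In both cases $\tau-\tau'\ge c\tau$, which proves (b).

(c) For $j\ge2$ we also have $X_j\le\tau_j^2$. Hence $(\sqrt{X_j},V_j,Z_j)\asymp\tau_j(1,1,a)$ componentwise, and $\tau_{j+1}\asymp\tau_j/a$.

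The update (8), including the duration $L_{j+1}$, is order preserving and homogeneous of degree one in $(\sqrt X,V,Z)$. Let $U_n^i$ be the $n$-th duration starting from $(1,1,a)$ with coordinate $i$ soft. Comparison gives

$$\tau_{j+n}\asymp\tau_jU_n^i\qquad(j\ge2,\ n\ge1),$$

where $i$ is soft after crossing $j$. The constants do not depend on $n$.

Comparing $j$ with $j+1$ shows that $U_n^1\asymp U_n^2$. Therefore $U^1_{n+n'}\asymp U^1_nU^1_{n'}$. Fekete's lemma, applied to $C\pm\log U^1_n$, gives $U^1_n\asymp\Lambda^n$ for some $\Lambda$. Finally, $\Lambda\asymp U^1_1\asymp1/a$. ∎

## C Many experts

The top-$K$ threshold is not exactly zero, and it depends on all the experts. We show that it stays inside a narrow zone around zero. Define

$$
\tau_*=\vartheta^{1/4},\qquad R=\tau_*^{3/2},\qquad\rho(\tau)=\big(t_N\max(\tau,\tau_*)\big)^\lambda,
$$

$$
\delta(\tau)=a\,\rho(\tau)\max(\tau,\tau_*)^2,\qquad\omega(\tau)=C_1\,\rho(\tau)\,\tau .
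$$

Choose $\lambda\le1/2$, depending only on $q$ and $\gamma$, so that $\rho(0)\ge\tau_*^{1/10}$ for large $N$. Take $T_0^\lambda\le a^2$, so that $\rho\le a^2$ during training. Write $\delta_*=\delta(0)$, and note that $\delta_*\ge a\tau_*^{2.1}$.

Call $P$ a *$\delta$-path* if it starts at rest and, for almost every $\tau$:

- **(P1)** $|\ddot P_i|\le2$ for both $i$.
- **(P2)** If both coordinates exceed $\delta$ in size, then $\ddot P$ is the ideal acceleration of its quadrant.
- **(P3)** If $|P_2|>\delta$, then $-\operatorname{sign}(P_2)\ddot P_1\ge a/2$. If $|P_1|>\delta$, then $\operatorname{sign}(P_1)\ddot P_2\ge a/2$.

The ideal path is itself a $\delta$-path.

**Lemma 7 (tracking).** *Let $P$ be a $\delta$-path from $\xi$, with $\|\xi\|_\infty\ge R$. For $\tau\ge\tau_*$ and each $i$, one of the following holds:*

*(i) $P_i$ and $\bar P_i$ have the same sign, and both exceed $\delta$ in size.*

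*(ii) $d_i\le\omega$ and $|P_i-\bar P_i|\le\delta/4$.*

*Proof.* **Start.** Suppose first that both coordinates of $\xi$ exceed $a\tau_*^2/8$ in size. Then $\tau_1\ge\tau_*/3$. On $[0,\tau_*/4]$ both coordinates of $\bar P$ stay outside the zone, so $P=\bar P$ there. We begin the induction below at time $\tau_*/4$.

Otherwise, one coordinate of $\xi$ has size at most $a\tau_*^2/8$ and the other at least $R$. By (P1), the large one keeps its sign and stays outside the zone until time $\sqrt R/4$.

By (P3), the small one is pushed in a fixed direction. On $[\tau_*,\sqrt R/4]$ it lies beyond $a\tau^2/8>\delta$ in that direction. The same is true of $\bar P$, so (i) holds on this interval. All later crossings of $\bar P$ occur after time $\sqrt R$.

In this second case we begin the induction at time $\sqrt R/4$. The interval $[0,\tau_*]$ contributes at most $3\tau_*\tau$ to $|P_i-\bar P_i|$. This is $o(1)\,\omega\tau$, because $\omega\ge\tau_*^{0.85}/4$ after time $\sqrt R/4$.

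**Induction.** Suppose that, up to time $\tau$, (i) has held whenever $d_i>\omega$. By (P2), the two accelerations then agree outside the windows

$$\{\tau':|\tau'-\tau_j|\le\omega(\tau')\}.$$

Inside a window they differ by at most $3$. Only crossings with $\tau_j\le2\tau$ can have contributed.

A crossing with $\tau_j\le4a\tau$ contributes at most

$$C\omega(\tau_j)\,\tau\le C(\tau_j/\tau)^{1+\lambda}\,\omega(\tau)\,\tau$$

to the position error. By Lemma 6(a), these contributions sum to at most $Ca^{1+\lambda}\omega\tau$.

At most one crossing lies in $(4a\tau,2\tau]$. It contributes at most $C\omega(|\tau-\tau_j|+\omega)$. All other crossings are then at distance at least $\tau/2$ from $\tau$, so $|\tau-\tau_j|\le2d_i$ for both $i$.

Since $\omega\le C_1a^2\tau$, we obtain

$$
|P_i-\bar P_i|\le C\,(C_1a+a^\lambda)\;a\tau\,(d_i+\omega). \tag{9}
$$

For $\tau\ge\tau_*/4$ we also have $a\tau\omega/C_1\le\delta\le16a\tau\omega/C_1$.

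Choose $C_1$ large, and then $a$ small. If $d_i\le\omega$, then (9) is at most $\delta/4$, which is (ii). If $d_i\ge\omega$, Lemma 6(b) gives $|\bar P_i|\ge4\delta$, and (9) is at most $|\bar P_i|/2$. This is (i) with a factor of two to spare, so the induction continues by continuity. ∎

**Lemma 8 (counting).** *Let $\iota=a/10$. With probability tending to one, the initial values have the following property. For each $\tau\le T_0/t_N$, each $i$, and any choice of $\delta$-paths on $[0,\tau]$, fewer than $K$ experts have $P_i(\tau)\ge(1-\iota)\delta$. Likewise, fewer than $K$ have $P_i(\tau)\le-(1-\iota)\delta$.*

*Proof.* By symmetry it suffices to prove the first claim for $i=1$. The set $\|\xi\|_\infty<R$ has probability $O(R^2)=o(\delta_*)$. Sampling errors of order $\sqrt{\log N/E}$ are also $o(\delta_*)$.

It therefore suffices to confine the remaining qualifying $\xi$ to a set of probability at most $1/2-c_a\delta_*$, and to control the empirical counts uniformly in $\tau$.

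**Times $\tau\le\tau_*$.** Here $\delta=\delta_*$. Put $\theta=a_1\tau^2/2$. If $|\xi_1|\ge R$, then $P_1$ keeps its sign. Otherwise $|\xi_2|\ge R$, and (P3) applies to $P_1$ throughout. Suppose that $P_1(\tau)\ge(1-\iota)\delta$.

If $\xi_2>0$, then $P_1$ follows the free path $\xi_1-\theta$ while it is above $\delta$. From then on, the free path falls at most four times as far as $P_1$ does, because its acceleration is at most $2a$ against at least $a/2$. Hence

$$\xi_1-\theta\ge\delta-4\iota\delta=\delta-0.4a\delta.$$

If $\xi_2<0$, then $P_1$ follows the free path $\xi_1+\theta$ while it is below $-\delta$. From then on, the free path rises at least $a/2$ times as far as $P_1$ does. Hence

$$\xi_1+\theta\ge-\delta+0.9a\delta.$$

These two inequalities also cover the case $\xi_1\ge R$. Reflect the second set through the origin. The two sets then have total probability

$$
\tfrac12-\mathbb P\big(\xi_2>0,\ -0.9a\delta<\xi_1-\theta-\delta<-0.4a\delta\big)\le\tfrac12-c_a\delta_* .
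$$

The Dvoretzky–Kiefer–Wolfowitz inequality controls the empirical counts uniformly in $\tau$.

**Times $\tau\ge\tau_*$.** By Lemma 7, a qualifying expert has $\bar P_1(\tau)>\delta/2$. The ideal speed is at most $\tau$. So $\bar P_1>\delta/4$ also holds at the nearest point of a fixed time grid with polynomially many points.

Since $\bar P$ is odd in $\xi$, this event has probability

$$\tfrac12-\tfrac12\,\mathbb P(|\bar P_1|\le\delta/4).$$

We bound the last probability from below.

For $\tau\le1$, take $\xi_2>0$ and $0\le\xi_1-a_1\tau^2/2\le\delta/4$. These initial values have probability at least $c\delta_*$.

For $\tau\ge1$, consider the rays $\xi=r^2(1,z)$ with $z\in[1,2]$. By scaling and Lemma 6(c), each ray contains a point $r_0\in[c_a,C_a]$ at which $\bar P_1(\tau)=0$. If $|r/r_0-1|\le a\rho/8$, then

$$|\bar P_1(\tau)|\le2\tau^2|r/r_0-1|\le\delta/4.$$

These initial values have probability at least $c_a\rho\ge c_a\delta_*$.

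Hoeffding's inequality and a union bound over the grid finish the proof. ∎

## D Proof of Theorem 1

Work on the events of Lemmas 5 and 8.

**The experts follow $\delta$-paths.** Property (P1) follows from Lemma 5(a).

For small $T_0$ and large $N$, equation (7) gives $|Q_i-P_i|\le\iota\delta/4$. Indeed, $t\tau^2\le T_0^{1-\lambda}\delta/a$, and $\vartheta(\tau^2+\tau)=o(\delta)$. Also, $m+1$ steps last $o(\vartheta)$ units of rescaled time. So $P_i$ moves by at most $\iota\delta/4$ over such a period.

We argue by induction on the step. Suppose that all paths are $\delta$-paths up to step $n$, and let $\tau$ lie between steps $n$ and $n+1$.

If an expert has $P_i(\tau)>\delta(\tau)$, then it had $Q_i>(1-\iota/2)\delta$ at step $n$ and at each of the $m$ steps before it. Any expert with such a score has $P_i\ge(1-\iota)\delta$. By Lemma 8, there are fewer than $K$ of them. Hence our expert had $s_i=1$ at all these steps. The negative case is symmetric.

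If both coordinates lie outside the zone, Lemma 5(b) now gives (P2).

Suppose instead that only the other coordinate is known to lie outside the zone. By Lemma 5(a), $\ddot P_i$ is within $O(\varsigma)$ of a convex combination of its two possible ideal values. These have the sign required in (P3), and sizes $a_i$ and $1$. So (P3) holds for $\varsigma$ small compared with $a$. This completes the induction.

**Most experts are synchronized.** Call $\xi$ *typical* if $|\xi_1|,|\xi_2|\in[1/B,B]$. Choose $B$ so that atypical values have probability below a small absolute constant.

For typical $\xi$, equation (8) gives $\tau_2\asymp_Ba^{-3/2}$. Lemma 6(c) then gives $\tau_j\asymp_B\Lambda^{j-1/2}$ for all $j\ge2$.

The final rescaled time is $\bar\tau=T/t_N=\Lambda^{\Theta_N}$. If $|\Theta_N-j|\le1/4$ and $a$ is small, then

$$\tau_j\le C_B\Lambda^{-1/4}\bar\tau,\qquad\tau_{j+1}\ge2\bar\tau.$$

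On $[2\tau_j,\bar\tau]$ we therefore have $d_i\ge\tau/2>\omega$ for both $i$. By Lemma 7 and the preceding induction, the expert's pattern on this interval is $o^j(\xi)$, the ideal quadrant after $j$ crossings.

Lemma 5 now gives, for every typical expert,

$$
\frac{A(T)}{\nu_0T}=Mo^j+O\big(C_B\Lambda^{-1/4}+\varsigma\big)+O_*(T)+o(1).
$$

For atypical experts the left side is bounded by a constant.

**The output.** The pattern $o^j$ is an odd function of $\xi$, and each crossing flips the product $o_1o_2$. By Sheppard's formula for Gaussian signs,

$$\mathbb E\big[o^j_1o^j_2\big]=(-1)^j\varrho+O(a)+o(1).$$

From (2),

$$o_1(Mo)_1=4-8o_1o_2+O(a),\qquad o_2(Mo)_2=o_1o_2-3+O(a).$$

Insert these into (4). Use $\sigma(s_ip_i)=\frac12+O_*(T+\vartheta)$ and the law of large numbers over experts. By oddness, each sign of $s_i$ carries half of the average.

We obtain the stated values with $\nu=\nu_0/2$. Choosing $B,a,\varsigma,T_0$ in that order makes the total error smaller than $1/10$. ∎

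## E Proofs of the propositions

**Proposition 2.** Take $\vartheta=N^{-\min(q,1)/4}$. The a priori bounds in Lemma 5 do not require $p(0)$ to be small. They give, for every expert,

$$|A|\le C_*t+o(1),\qquad |p-p(0)|\le C_*t^2+o(1).$$

The initial logits have a bounded limiting density and an empirical median tending to zero. So all but a fraction $O_*(T^2)+o(1)$ of the experts keep their initial pattern up to time $T$.

For these experts, repeat the estimate of $A$ with the gates frozen at $\sigma(s_ip_i(0))$. This gives

$$A(T)=TD^\infty(p(0))+O_*(T^2)+o(1)$$

for a bounded deterministic function $D^\infty$. Equation (4) and the law of large numbers complete the proof. ∎

**Proposition 4.** Apply (5) with a single pair of inputs, so that $F=1/2+o(1)$. Up to factors $1+o(1)$,

$$G^v=s\chi^0w/4,\qquad G^u=s\zeta^0h/4,\qquad G^r=A(0)h/8.$$

Let $\Phi(z)=\mathbb E[g_1\psi(zg_1/4)]$, which is odd. Up to errors that vanish in mean square, the step produces

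$$\zeta=\zeta^0+\eta s\,\Phi(\chi^0),\qquad\chi=\chi^0+\eta s\,\Phi(\zeta^0).$$

Averaging over neurons gives $A=k_\psi\eta s+o(1)$.

Since $A(0)$ is small, $\psi$ is linear to leading order on $G^r$. The new logit therefore satisfies

$$
\sqrt N\,p=\xi+\frac{\eta_r}{8\sqrt\alpha}Z+o(1),\qquad\xi=\sqrt N\,p(0),\quad Z=\sqrt{N_e}\,A(0).
$$

Given $W,w$, the pairs $(\xi,Z)$ are i.i.d. over experts. By the central limit theorem, their law tends to that of two independent standard Gaussians.

The empirical medians before and after the step therefore tend to zero. For all but a vanishing fraction of experts, the old pattern $s$ is the sign of $\xi$, and the new pattern $s'$ is the sign of $\xi+\eta_rZ/(8\sqrt\alpha)$. Sheppard's formula gives

$$[ss']\to\frac2\pi\arctan\frac{8\sqrt\alpha}{\eta_r}.$$

By (4) and symmetry, $f(\pm x)=\frac12k_\psi\eta\,[ss']+o(1)$, which is the stated limit. ∎
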